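# Simulated Annealing Is Universal for Low-Rank Graph-Based Optimization with Noisy Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast simulated annealing can minimize a noisy function on $n$ nodes when the graph is chosen for a whole family of objectives. We show that if the family has low rank, then annealing on a suitable directed graph emulates a general class of finite-state search procedures with polynomial overhead. No convexity is assumed and no nodes are added. As an application, every set of $n$ points in $\mathbb R^d$ carries a graph of out-degree two on which annealing with restarts finds a $c$-approximate nearest neighbor, up to an additive error $\varepsilon$, from $(d/\varepsilon)^{O(1)}n^{(2c^2-1)/c^4+o(1)}$ noisy observations. This is the optimal exponent for hashing with near-linear space. With $n^{1+1/(2c^2)+o(1)}$ edges, the exponent drops to $1/c^2$. We also show that directed edges are essential: on an explicit family, annealing needs polylogarithmic time on a directed graph, and superpolynomially more on every regular undirected graph under every cooling schedule.

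## 1 Introduction

Simulated annealing is often used to search sets that are too large to scan. It keeps one node, evaluates a random neighbor, and moves with a probability that depends on the difference of the two values. The hope is that its number of observations and its running time are both far smaller than the number of nodes.

Nguyen et al. (2019) prove such a guarantee when the objective is convex, or nearly convex, along paths of the graph. They also apply annealing with restarts to nearest neighbor search on a directed graph of constant degree. They observe that its cost grows slowly with the size of the dataset, and they leave open the problem of quantifying this.

In such applications the graph is not given. We know the family of objectives, for example the distances to all possible queries, and we build one graph to serve all of them. This raises a basic question: how well can annealing perform on the best graph? One might expect that the graph has to make every objective roughly convex, because annealing has no memory and sees only two noisy values at a time.

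We show that this is not the case. When the objectives span a space of low dimension, directed edges can turn a faint preference for downhill moves into reliable measurements, and the position of the walk can store their outcomes. Annealing can then execute a search tree or a hashing scheme, and it can even interpolate polynomials.

### 1.1 Related Work

Convergence of annealing on a given graph is studied by Hajek (1988), and under noise by Bouttier and Gavra (2019). Nguyen et al. (2019) obtain rates that do not depend on the size of the graph. Benadè et al. (2026) obtain regret bounds for local search under a related improvement condition.

Graph-based nearest neighbor search is analyzed for random data by Laarhoven (2018) and by Prokhorenkova and Shekhovtsov (2020). The worst-case bounds of Indyk and Xu (2023) are exponential in the doubling dimension. Diwan et al. (2024) show that greedy search can need average degree nearly $\sqrt n$ to reach every data point from every start.

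Two recent papers are closest to our application. Daliri et al. (2026) simulate locality-sensitive hashing by a generalized greedy search, after adding a superlinear number of artificial (Steiner) points. Conroy et al. (2026) build a graph of out-degree two on which a variant of greedy search finds any *data point* in $O(d\log n)$ steps, and they ask about queries outside the dataset. The search tree that we emulate is a variant of the data-dependent hashing of Andoni and Razenshteyn (2015) and Andoni et al. (2017).

Emulation theorems of a similar spirit are known for evolution (Feldman, 2008) and for gradient descent (Abbe and Sandon, 2020). There, the designer supplies the state space. Here the only states are the given nodes, their values are unknown, and each node has a single set of out-edges. We overcome this with a disjoint version of the barycentric spanners of Awerbuch and Kleinberg (2008).

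### 1.2 Contributions

Our main result, Theorem 1, compiles a search program into a directed graph on the given nodes. The slowdown is polynomial in the rank, the length and precision of the program, and $\log n$. We derive three consequences.

First, consider any family of rank $d$ that has one objective for each possible minimizer. On a single graph of out-degree two, annealing solves all of these objectives with $\mathrm{poly}(d,1/\varepsilon,\log n)$ observations (Theorem 2).

Second, we obtain worst-case guarantees for nearest neighbor search without Steiner points (Theorem 3). The table shows the dependence on $n$, up to factors $n^{o(1)}$.

| | Data | Steiner points | Graph size | Query cost |
|---|---|---|---|---|
| Laarhoven (2018), fastest setting | random | no | $n^{3/2}$ | $n^{c^2/(2c^2-1)}$ |
| Daliri et al. (2026) | arbitrary | yes | $n^{1+1/(c-1)}$ | $n^{1/(c-1)}$ |
| Theorem 3 | arbitrary | no | $2n$ | $n^{(2c^2-1)/c^4}$ |
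| Theorem 3 | arbitrary | no | $n^{1+1/(2c^2)}$ | $n^{1/c^2}$ |

Our query cost also has a factor $(d/\varepsilon)^{O(1)}$, whereas Daliri et al. depend only mildly on dimension and precision. With noisy observations, some polynomial dependence on $1/\varepsilon$ is unavoidable.

Third, we separate directed from undirected graphs (Theorem 4). The gap is superpolynomial against regular undirected graphs of any degree. Against those of small degree, it is $\mathrm{polylog}(n)$ versus $\Omega(n)$.

### 1.3 Notations

Let $V$ be a set of $n\ge2$ nodes. An objective is a function $f:V\to[0,1]$. An observation $\hat f(x)$ equals $f(x)$ plus independent noise with mean zero and variance at most one. The law of the noise may depend on $x$ and $f$. Graphs are directed unless stated otherwise, may have loops, and give every node at least one out-neighbor. We write $|\cdot|$ for the Euclidean norm of a vector.

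An acceptance function $A:\mathbb R\to[0,1]$ is *smooth* if it is twice continuously differentiable near $0$ and $A'(0)<0$. Then $A(0)>0$, and
$$A(s)=A(0)+A'(0)s+O(s^2)\quad\text{for all } s. \tag{1}$$
Constants may depend on $A$.

One example is the heat-bath rule $A(s)=1/(1+e^s)$ of Barker (1965). Another is $A(s)=\mathbf E\min(1,e^{-s-\xi})$ with $\xi$ standard Gaussian. This is the Metropolis rule with noise at the level of the temperature, the regime in which Nguyen et al. tune their estimates. At the temperatures used below, this noise has to be added. The unperturbed Metropolis function is not smooth.

**Algorithm 1: Annealing with restarts.**

1. Perform $I$ independent runs of $J$ steps. Each run starts at a uniformly random node.
2. In a step from $x$, propose a uniformly random out-neighbor $y$. Observe $x$ and $y$ once each, and move to $y$ with probability $A\big(\gamma(\hat f(y)-\hat f(x))\big)$.
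3. Estimate each visited node from $O(\varepsilon^{-2}\log n)$ observations by the median of means. Return the node with the smallest estimate.

With probability at least $1-1/n^2$, the output is within $\varepsilon$ of the best visited value.

### 1.4 Rank and Search Programs

**Definition 1 (Rank).** A family $\mathcal F$ of objectives has rank at most $d$ if there is a map $\phi:V\to\mathbb R^d$ such that every $f\in\mathcal F$ is a linear function of $\phi$.

Linear rewards, squared Euclidean distances, Bregman divergences, and pairwise-interaction models of page layouts all have low rank. Some restriction of this kind is needed. The objectives that vanish at one node and equal one elsewhere have rank $n$, and they require $\Omega(n)$ observations.

A *test vector* is a nonzero $a\in\mathbb R^V$ with $\sum_x a_x=0$ and $\sum_x|a_x|\le2$. It *involves* the nodes in its support. Note that $|\langle a,f\rangle|\le1$.

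**Definition 2 (Search Programs).** A search program with tolerance $\eta$ is a finite-state machine with a start state and three kinds of states.

- A *coin* moves to one of two successors with equal probability.
- A *test* has a test vector $a$, a threshold $\beta\in[-1,1]$, and two successors. It answers yes if $\langle a,f\rangle\ge\beta+\eta$, and no if $\langle a,f\rangle\le\beta-\eta$. Otherwise it is *undecided* and may give either answer.
- A *report* has a list of nodes. It outputs a uniformly random member, or nothing if the list is empty, and halts.

The program has *length* $T$ if it always halts within $T$ steps. It *finds* $Y\subseteq V$ on $f$ with probability $\pi$ if its output lies in $Y$ with probability at least $\pi$, however the undecided tests are answered as the execution proceeds.

To emulate a test reliably we have to repeat it and count the outcomes. Returning to the same node would erase the count. The next lemma solves this problem by reproducing a test on many disjoint sets of nodes.

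**Lemma 1.** *Let $\mathcal F$ have rank at most $d$. There is an ordering of $V$ with the following property. For each positive integer $j\le n/(2d)$, positions $2d(j-1)+1,\dots,2dj$ contain a collection of at most $d$ disjoint pairs $(u_i,v_i)$, called the $j$th frame. If a test vector $a$ involves none of the first $2dj$ nodes, then there are $\alpha_i\in[-1,1]$ with*
$$\langle a,f\rangle=\sum_i\alpha_i\big(f(v_i)-f(u_i)\big)\quad\text{for all }f\in\mathcal F. \tag{2}$$

*Proof.* Among the nodes not yet ordered, consider collections of disjoint pairs whose differences $\phi(v_i)-\phi(u_i)$ are linearly independent. Choose one with the largest number of pairs and, subject to that, the largest volume of the parallelepiped spanned by the differences. Pad it with arbitrary nodes to size $2d$, put these nodes next in the order, and repeat. Leftover nodes go last.

Let $x\ne y$ be later nodes. The pair $(x,y)$ cannot be added to the frame, so $\phi(y)-\phi(x)=\sum_i\alpha_i(\phi(v_i)-\phi(u_i))$ for some $\alpha_i$. Replacing pair $i$ by $(x,y)$ multiplies the volume by $|\alpha_i|$, so $|\alpha_i|\le1$. This proves (2) for $\langle a,f\rangle=f(y)-f(x)$. A general test vector is a nonnegative combination, with total weight at most one, of such differences within its support. ∎

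From now on $V$ carries this ordering, which depends only on $\mathcal F$.

## 2 Emulating Search Programs

### 2.1 The Emulation Theorem

**Theorem 1.** *For every smooth $A$ there is a constant $C$ such that the following holds. Let $\mathcal F$ have rank at most $d$, let $0<\eta\le1\le T$, and put*
$$\gamma=\Big(\frac{\eta}{CdT\log n}\Big)^2,\qquad P=\gamma^{-11}.$$
*Consider a search program with tolerance $\eta$ and length $T$ such that*

*(a) it has at most $n/P$ states, and*

*(b) for every $i$, at most $i/P$ of its tests involve any of the first $i$ nodes.*

*There is a graph on $V$ with the following property. Whenever the program finds a set $Y$ on some $f\in\mathcal F$ with probability $\pi$, one run of $\lceil P\rceil$ steps at inverse temperature $\gamma$ visits $Y$ with probability at least $\pi/(C\log n)$.*

*The number of edges is at most $2n$ plus the total length of the lists. If the lists are disjoint, the out-degree is at most two.*

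Condition (a) reflects the fact that annealing itself has only $n$ states. Condition (b) prevents the program from relying on a few irreplaceable nodes. In Section 2.2 we remove it for programs that can be built on any subset of the nodes.

*Proof.* The implied constants below do not depend on $C$, which we take large. Call an accepted proposal a *jump*. By (1) and the variance bound, a proposal from $w$ to $u$ is accepted with probability
$$A(0)+A'(0)\gamma\big(f(u)-f(w)\big)+O(\gamma^2).$$
The jumps form a Markov chain. From a node with $k$ out-neighbors, each is the next destination with probability $(1+O(\gamma))/k$. If there are exactly two out-neighbors $u$ and $v$, then
$$\Pr(\text{jump to }u)-\Pr(\text{jump to }v)=\kappa\gamma\big(f(v)-f(u)\big)+O(\gamma^2), \tag{3}$$
where $\kappa=-A'(0)/(2A(0))>0$. The value at the current node cancels to first order.

We now build a diagram whose vertices will be placed on distinct nodes. Each state of the program has an entry vertex. The entry vertex of a coin points to two auxiliary vertices, which point to the entry vertices of its successors.

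*A single trial.* Fix a test $(a,\beta)$ and a frame for which (2) holds. By exchanging $u_i$ and $v_i$, assume that $\alpha_i\ge0$. A trial is a subgraph with three exits, labeled $+1$, $0$ and $-1$.

For each $i$, create a vertex $w_i$ with out-neighbors $u_i$ and $v_i$. Send $u_i$ to exit $+1$ and $v_i$ to exit $-1$. The trial starts at the root of a complete binary tree of depth $k=\lceil2\log_2(1/\gamma)\rceil$. Each leaf has one out-edge:

- $\lfloor2^k\alpha_i/(2d)\rfloor$ leaves go to $w_i$, for each $i$;
- $\lfloor2^k\kappa\gamma|\beta|/(2d)\rfloor$ leaves go to exit $-\mathrm{sign}(\beta)$;
- the other leaves go to exit $0$.

Each leaf is reached with probability $2^{-k}(1+O(k\gamma))$. By (2) and (3), the expected exit label is
$$\frac{\kappa\gamma}{2d}\big(\langle a,f\rangle-\beta\big)+O(k\gamma^2+d\gamma^3). \tag{4}$$
The error term is $O(\gamma^{3/2})$. If the test is decided, the main term has magnitude at least $\kappa\gamma\eta/(2d)\ge(\kappa C/4)\gamma^{3/2}$. In that case the expected label has the correct sign and magnitude at least $\gamma^{3/2}$.

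*A test.* Let $N=\lceil\gamma^{-4}\rceil$. Build a separate trial, with its own frame, for each pair of integers $(t,s)$ with $0\le t<N$ and $|s|\le t$. There are $N^2$ such pairs. The test starts at trial $(0,0)$, and exit $e$ of trial $(t,s)$ leads to trial $(t+1,s+e)$. After $N$ trials, the walk goes to the yes-successor if the sum is positive, and to the no-successor otherwise.

By the Azuma–Hoeffding inequality, a decided test is answered incorrectly with probability at most $\exp(-N\gamma^3/2)=O(\gamma)$. A test uses $O(\gamma^{-10})$ vertices and $O(Nk)$ jumps.

*Placement.* Sort the tests by the earliest position that they involve. By (b), this position is at least $jP$ for the $j$th test. Give that test the frames $(j-1)N^2+1,\dots,jN^2$. They lie in the first $2djN^2<jP$ positions, so Lemma 1 applies.

Place all other vertices on arbitrary distinct unused nodes. By (a), the set $X$ of used nodes has size $O(\gamma^{-10}n/P)\le n/20$.

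*Reports.* In general, let the entry vertex of a report point to every member of its list.

If the lists are disjoint, we proceed differently. For each list $L$, arrange the nodes of $L\setminus X$ as a binary heap, with edges pointing away from the root. At most half of these nodes receive out-edges. Hence at least $(n-|X|)/2$ nodes outside $X$ still have none. Next, make $L\cap X$ the set of leaves of a balanced binary tree, and place its internal vertices on nodes outside $X$ that still have no out-edges. Over all lists this takes at most $|X|$ nodes. Let the entry vertex of the report point to the roots of its nonempty trees.

In both constructions, every node still without an out-edge now receives one, pointing to the entry vertex of the start state. There are at least $n/3$ such nodes. The bounds on edges and degrees follow.

From a report with list $L$, each member of $L$ is visited within $\log_2n+2$ jumps with probability $\Omega(1/|L|)$, because $\gamma\log n$ is small. These jumps visit only $O(\log n)$ nodes. So they meet $Y$ with probability $\Omega\big(|Y\cap L|/(|L|\log n)\big)$.

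*A whole run.* With probability at least $1/3$, the first jump leads to the start state. Fix $f$, and let each undecided test of the program answer with the same probabilities as its subgraph. The jumps then follow each transition of the program with at least $1-O(\gamma)$ times its probability. Since $\gamma T$ is small, they follow each execution with at least half of its probability.

Therefore $Y$ is visited within $O(TNk+\log n)=O(\gamma^{-5})$ jumps with probability $\Omega(\pi/\log n)$. Given the sequence of jumps, each jump takes a geometric number of steps with mean $O(1)$. By Markov's inequality, these jumps fit into $P$ steps with conditional probability at least $1/2$. ∎

### 2.2 From Data Structures to Graphs

The *blocks* of $V$ are the sets of nodes with positions in $[2^j,2^{j+1})$, for $j\ge0$. A data structure that works on every subset can be built separately on each block.

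**Corollary 1.** *Let $P$ be as in Theorem 1, with $T\ge4\log n$. Suppose that each block $S$ has a program with tolerance $\eta$ and length $T/2$ whose tests and lists use only nodes of $S$. Suppose that this program is either a single report or has at most $|S|/(4P)$ states.*

*Then there is a graph, with the edge and degree bounds of Theorem 1, such that the following holds. If one of the programs finds $Y$ on $f\in\mathcal F$ with probability $\pi>0$, then Algorithm 1 with $P^{O(1)}/(\pi\varepsilon^2)$ observations returns a node of value at most $\max_Yf+\varepsilon$, with probability at least $1-1/n$.*

*Proof.* If $n<P^2$, the random starting nodes already suffice, on any graph. Otherwise, combine the programs by tossing coins, so that each block is selected with probability $\Omega(1/\log n)$. The result has length $T$ and at most $n/(4P)+O(\log n)\le n/P$ states.

Only blocks with $2^j\le i$ meet the first $i$ positions, and together they have at most $i/(2P)$ tests. So Theorem 1 applies, and $O(\pi^{-1}\log^3n)$ runs suffice. ∎

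## 3 Applications

Throughout this section, upper bounds hold for every smooth $A$, with suitable parameters in Algorithm 1.

### 3.1 Applications in Best-Arm Identification without Convexity

We first give a sample complexity that depends only polylogarithmically on the size of the graph.

**Theorem 2.** *Let $\mathcal F=\{f_p:p\in V\}$ have rank at most $d$, where $f_p$ is minimized at $p$. For every $\varepsilon\in(0,1/2)$ there is a graph of out-degree at most two with the following property. For every $f\in\mathcal F$, Algorithm 1 returns an $\varepsilon$-optimal node with probability at least $1-1/n$, using $\mathrm{poly}(d,1/\varepsilon,\log n)$ observations.*

*Proof.* Fix a block $S$. Choose at most $d$ pairs $(u_i,v_i)$ in $S$, not necessarily disjoint, whose feature differences form a basis of maximum volume for the span of all feature differences in $S$. Put $t_i(f)=f(v_i)-f(u_i)$. As in Lemma 1, every difference $f(y)-f(x)$ with $x,y\in S$ is a fixed combination of the $t_i(f)$ with coefficients in $[-1,1]$.

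Cut the real line into intervals of length $\varepsilon/d$, with a uniformly random offset. Call $p$ *safe* if every $t_i(f_p)$ is at distance at least $\eta=\varepsilon/(4d^2)$ from all cut points. Each $p$ is safe with probability at least $1/2$. So $S$ can be partitioned into $O(\log n)$ parts, each safe for its own offset.

For each part, build a tree that branches at depth $i$ on the interval containing $t_i(f_p)$. Stop when at most $M$ nodes remain or all $t_i$ have been used. The program guesses a part, descends its tree using tests, and reports from the leaf. Its length is $O(d^2/\varepsilon+\log n)$, so $P=\mathrm{poly}(d,1/\varepsilon,\log n)$ regardless of $M$.

The trees have at most $d|S|/M$ branching vertices in total, and each accounts for $O(d/\varepsilon)$ states. For a suitable $M=O(Pd^2\varepsilon^{-1}\log n)$, every block with $|S|>M$ therefore has at most $|S|/(4P)$ states. A smaller block gets a single report. All lists are disjoint.

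On $f_p$, the program for the block of $p$ reaches the list of $p$ with probability $\Omega(1/\log n)$. If that list has at most $M$ members, it outputs $p$ with probability at least $1/M$. Otherwise every member $p'$ satisfies $|t_i(f_p)-t_i(f_{p'})|\le\varepsilon/d$ for all $i$, and hence
$$f_p(p')-f_p(p)\le f_{p'}(p')-f_{p'}(p)+\varepsilon\le\varepsilon.$$
Apply Corollary 1 and rescale $\varepsilon$. ∎

### 3.2 Applications in Graph-Based Nearest Neighbor Search

Let the dataset $V$ and the query $q$ lie in the unit ball of $\mathbb R^d$. The objectives $f_q(x)=|x-q|^2/4$ have rank at most $d+2$.

**Theorem 3.** *Fix $c>1$, and let $\theta\in(0,\pi/2)$ satisfy $\cos\theta=1-1/c^2$. Fix $\varphi\in[0,\theta/2]$, and put*
$$\sigma=\sin^2\varphi,\qquad\rho=\sin^2\varphi+\sin^2(\theta-\varphi).$$
*For every $V$ and every $\varepsilon\in(0,1/2)$ there is a random graph on $V$ with at most $n^{1+\sigma+o(1)}$ edges that has the following property. For every $q$, with probability $1-o(1)$ over the graph and the algorithm, Algorithm 1 returns a point $x$ with*
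$$|x-q|\le c\min_{p\in V}|p-q|+\varepsilon,$$
*using $(d/\varepsilon)^{O(1)}n^{\rho+o(1)}$ observations. If $\varphi=0$, the out-degree is at most two. The $o(1)$ terms are uniform in $V$, $q$, $d$ and $\varepsilon$.*

For $\varphi=0$ we get $\rho=(2c^2-1)/c^4$. Andoni et al. (2017) show that this exponent is optimal at space $n^{1+o(1)}$ in their list-of-points model of hashing. For $\varphi=\theta/2$ we get $\sigma=1/(2c^2)$ and $\rho=1/c^2$, the query exponent of Andoni and Indyk (2006).

*Proof.* We may assume that $n$ is large and $d\ge2$. We may also assume $1/\varepsilon\le n$, since otherwise random starting nodes suffice. Put
$$h=(\log n)^{-1/20},\quad B=\exp\big((\log n)^{1/4}\big),\quad\tau=\sqrt{2\log B},\quad K=\lceil B^\sigma\rceil,\quad\delta=\frac{\varepsilon}{2(c+1)}.$$
Let $m$ be a power of two in $[B^{1+h},2B^{1+h}]$. We construct a program for each block $S$.

*Reading the query.* Let $\mathcal D=\mathrm{conv}(S-S)$. By John's theorem (John, 1948), there is a centered ellipsoid $E$ with $E\subseteq\mathcal D\subseteq\sqrt d\,E$. Let $\Pi$ be the orthogonal projection onto the span of those semi-axes of $E$ that have length at least $\delta/\sqrt d$. Then
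$$|(\mathrm{Id}-\Pi)(x-x')|\le\delta\quad\text{for all }x,x'\in S. \tag{5}$$

For every unit vector $e$, the vector $(\delta/\sqrt d)\Pi e$ lies in $\mathcal D$. Unless it is zero, it equals $\sum_xa_xx$ for a test vector $a$ on $S$. Writing $y=\Pi q$, we get
$$\langle a,f_q\rangle=\frac14\sum_xa_x|x|^2-\frac{\delta}{2\sqrt d}\langle e,y\rangle.$$
The first term does not depend on $q$. By scanning thresholds, a program can therefore read any coordinate of $y$ to any accuracy $\zeta$. The number of states and the inverse tolerance are polynomial in $d/(\delta\zeta)$.

Replace the points of $S$ by their projections, keeping multiplicities. Suppose that $S$ contains the nearest neighbor of $q$. Let $p$ be its projection, and put $r=\max(|p-y|,\delta)$. It suffices to find a projected point within distance $cr$ of $y$. By (5), the original point then satisfies the claimed inequality with additive error $(c+1)\delta=\varepsilon/2$. Running Step 3 of Algorithm 1 with accuracy $\varepsilon^2/16$ adds at most $\varepsilon/2$.

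*The tree.* We build a tree of subsets of $S$, called *cells*, with root $S$. A parameter $M\ge\max(n^\sigma,d+1)$ is fixed below. A cell $W$ with $|W|\le M$ is terminal, and its list is $W$.

For a larger cell, let $z$ and $R$ be the center and radius of its smallest enclosing ball. The center lies in the convex hull of at most $d+1$ points of $W$, and these points form the list of $W$. One of them satisfies $\langle x-z,y-z\rangle\ge0$ (compare Goel et al., 2001), and hence
$$|x-y|^2\le R^2+|y-z|^2. \tag{6}$$
If $R\le h\delta$, the cell is terminal. Otherwise we distribute its unlisted points among children of two kinds, using fresh randomness.

1. **Clusters.** Put $R_0=R\sqrt{1-h^2}$, and start with the ball of radius $R_0$ around $z_0=z$. While some ball of radius $R_0$ contains at least $|W|/B$ points of $W$ that are not yet covered, add it. This gives at most $B+1$ centers $z_j$. Draw $R'$ uniformly from $[R_0,(R_0+R)/2]$. Put a point $x$ in the first cluster $j$ with $|x-z_j|\le R'$. Points in no cluster form the *remainder*.

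2. **Buckets.** Write $\bar x=(x-z)/|x-z|$, and draw independent standard Gaussian vectors $g_1,\dots,g_m$. Put each remainder point $x$ in the first $K$ buckets $i$ with $\langle g_i,\bar x\rangle\ge\tau\cos\varphi$, or in all of them if there are fewer. Discard every bucket with more than $|W|B^{-\cos^2\varphi+17h}$ points.

For a unit vector $e$, every $x\in W$ with $\langle x-z,e\rangle\ge hR$ lies within distance $R_0$ of $z+hRe$. Remainder points also have $|x-z|>R_0\ge R/2$. Hence, for every unit vector $e$,
$$\text{at most }2|W|/B\text{ remainder points satisfy }|\langle\bar x,e\rangle|>2h. \tag{7}$$

Radii never increase along a path of the tree, and passing to a cluster multiplies the radius by at most $1-h^2/4$. Since $M\ge n^\sigma$ and $\cos^2\varphi\ge1/2$, a path passes to a bucket at most
$$D=\lceil(1+40h)\log n/\log B\rceil$$
times. Thus the number of levels is at most some $H=O(\log^2n)$ that does not depend on $M$. Each point lies in at most $K^D=n^{\sigma+o(1)}$ cells on any level, and in at most $K^D$ lists. If $\varphi=0$, then $K=1$ and the lists are disjoint.

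*The program.* The program guesses two depths $t_1\le t_2\le H$ and descends the tree. At depth $t_2$, or at a terminal cell, it reports from the list of the current cell. If it selects a missing child, it gives up.

At depths below $t_1$, it estimates each $|y-z_j|$ to within $\delta$ and enters the first cluster whose estimate is at most $R'$. If there is none, it performs a *bucket search*. At depths from $t_1$ on, it tosses coins instead. It performs a bucket search with probability $1/2$, and enters each cluster with probability at least $1/(8B)$.

A bucket search draws up to $m$ independent uniform indices and enters the bucket of the first accepted one. If none is accepted, the program gives up. Indices with $|g_i|>B\sqrt d$ are rejected. For the others, the program estimates $\langle g_i,y-z\rangle$ and $|y-z|$. It does so accurately enough that, whenever $|y-z|\ge h^2\delta$, the index is
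$$\begin{aligned}
&\text{accepted if }\ \langle g_i,\bar y\rangle\ge\tau\big(\cos(\theta-\varphi)-2h\big),\\
&\text{rejected if }\ \langle g_i,\bar y\rangle<\tau\big(\cos(\theta-\varphi)-3h\big).
\end{aligned}\tag{8}$$

Each estimate is computed by reading the coordinates of $y$ one at a time and keeping a rounded running sum. Besides the current cell, the program needs a constant number of registers, each with $(dB/\varepsilon)^{O(1)}$ values. So its length, its inverse tolerance, and $P$ are all $(dB/\varepsilon)^{O(1)}$, regardless of $M$.

Each cell with more than $M$ points accounts for at most $Z=(dB/\varepsilon)^{O(1)}$ states, including the reports of its children. There are at most $HK^D|S|/M$ such cells. The choice
$$M=4PHZK^D=(d/\varepsilon)^{O(1)}n^{\sigma+o(1)}$$
meets the conditions of Corollary 1. A block with at most $M$ points gets a single report.

*A good path.* Call a cell *final* if its list has a point within distance $cr$ of $y$. We follow $p$ down the tree until it reaches a final cell.

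Let $W\ni p$ be a cell that is not final. Then $p$ is not in its list. Also $R>hr$, since otherwise every point of $W$ is within distance $r+2hr\le cr$ of $y$. So $W$ is not terminal, and (6) gives
$$R^2+|y-z|^2>c^2r^2. \tag{9}$$

Suppose that $R>B^3r$. The radius $R'$ is uniform on an interval of length at least $h^2R/4$. Except with probability $1/B$, it differs by more than $2r$ from every $|p-z_j|$. The distance estimates then identify the cluster of $p$, or show that $p$ is in the remainder.

If $p$ is in a cluster, the path continues there. If $p$ is in the remainder, then (9) implies
$$2\langle p-z,y-z\rangle\ge(1-h^2)R^2+|y-z|^2-r^2\ge(\cos\theta-h^2)\big(R^2+|y-z|^2\big).$$
Therefore $|y-z|\ge(\cos\theta-h^2)R/2\ge h^2\delta$. Moreover, the angle $\theta'$ between $\bar p$ and $\bar y$ satisfies $\cos\theta'\ge\cos\theta-h^2$, so $\theta'\le\theta+h<\pi/2$. Write $\bar y=\cos\theta'\,\bar p+\sin\theta'\,e$, where $e$ is a unit vector orthogonal to $\bar p$.

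We use the standard Gaussian tail bounds $\Omega(e^{-s^2/2}/(1+s))\le\Pr(\mathcal N(0,1)\ge s)\le e^{-s^2/2}$ for $s\ge0$. The following statements hold together, except with probability $O(B^{-h^2})$.

- For all $i$, we have $|g_i|\le B\sqrt d$, $|\langle g_i,\bar p\rangle|\le2\tau$ and $|\langle g_i,e\rangle|\le2\tau$. This is a union bound.

- The point $p$ is put in $K$ buckets. Indeed, the number of indices that it passes is binomial with mean $\Omega(B^{\sigma+h}/\tau)\ge KB^{h/2}$.

- One of these $K$ indices satisfies $\langle g_i,e\rangle\ge\tau(\sin\varphi-h)$. These inner products are independent standard Gaussians. The failure probability is at most $B^{-h^2}$ if $\varphi=0$, and at most $\exp(-\Omega(B^{h\sin\varphi}/\tau))$ otherwise. Let $i^*$ be the first such index. Since $|\theta'-\varphi|\le\theta-\varphi+h$,
$$\langle g_{i^*},\bar y\rangle\ge\tau\big(\cos(\theta'-\varphi)-h\big)\ge\tau\big(\cos(\theta-\varphi)-2h\big).$$
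So $i^*$ is accepted whenever it is drawn.

- Bucket $i^*$ is not discarded. To see this, condition on the components of all $g_i$ in the plane of $\bar p$ and $e$, which determine $i^*$. By (7), for all but $4|W|/B$ remainder points, this plane contributes at most $8h\tau$ to $\langle g_{i^*},\bar x\rangle$. Each such point enters the bucket with probability at most $B^{-\cos^2\varphi+16h}$. Markov's inequality gives the claim.

- At most $b=B^{\sin^2(\theta-\varphi)+8h}$ indices can be accepted. By (8), their expected number is at most $mB^{-(\cos(\theta-\varphi)-3h)^2}\le2bB^{-h}$.

The path continues to bucket $i^*$. If $b'\in[1,b]$ indices can be accepted, a bucket search selects $i^*$ with probability at least
$$\frac1m\sum_{t=0}^{m-1}\Big(1-\frac{b'}m\Big)^t\ge\frac{1}{2b}.$$

The choice of the child uses only the randomness of the current cell. Since $HB^{-h^2}=o(1)$, with probability $1-o(1)$ these statements hold along the entire path. The path then ends at a final cell.

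*Following the path.* Fix such a tree. Let $t_2$ be the depth of the final cell. Let $t_1$ be the first depth on the path with $R\le B^3r$, or $t_2$ if there is none. The program guesses both with probability $\Omega(H^{-2})$.

Cluster steps before depth $t_1$ are followed with certainty. Later cluster steps have $hr<R\le B^3r$, so there are $O(h^{-2}\log B)$ of them. Together they cost a factor $(8B)^{O(h^{-2}\log B)}=n^{o(1)}$. The bucket steps cost a factor of at most $(4b)^D=n^{\sin^2(\theta-\varphi)+o(1)}$, and the report costs a factor of at most $M$.

The program thus finds a suitable point with probability $(d/\varepsilon)^{-O(1)}n^{-\rho-o(1)}$. Corollary 1 completes the proof. ∎

### 3.3 Directed versus Undirected Graphs

Our graphs are directed. On regular undirected graphs, the Metropolis and heat-bath rules satisfy detailed balance, and this turns out to be a real restriction.

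Let $m\ge4$, and let $Q\ge m^4$ be prime. Let $V$ be the set of polynomials of degree less than $m$ over $\mathbb F_Q$, so $n=Q^m$. For distinct $s_1,\dots,s_m\in\mathbb F_Q$ and arbitrary $b_1,\dots,b_m\in\mathbb F_Q$, define
$$f(x)=\frac1m\,\#\{i:x(s_i)\ne b_i\}.$$
These objectives form a family $\mathcal F$ of rank at most $Q^2$. Each has a unique minimizer, the interpolating polynomial $p$.

**Theorem 4.** *(i) There is a graph of out-degree at most two on which Algorithm 1 returns the minimizer of any $f\in\mathcal F$ with probability at least $1-1/n$, using $Q^{O(1)}$ observations.*

*(ii) Suppose that observations are exact and $A(s)=e^{-s}A(-s)$, as for the Metropolis and heat-bath rules. Fix any regular undirected graph on $V$ and any collection of runs from uniform starts, each with a nondecreasing schedule of nonnegative inverse temperatures. Let $t$ be the total number of steps, counting each start as a step. Assume that $t\le Q^{\sqrt m/4}$, or that the degree is at most $\sqrt Q/4$ and $t\le n/4$. Then for some $f\in\mathcal F$, the minimizer is visited or proposed with probability at most $1/2$.*

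For $Q\le2m^4$, part (i) is polylogarithmic in $n$, while $Q^{\sqrt m/4}=\exp\big(\Omega(\sqrt{\log n\log\log n})\big)$. The heat-bath rule is covered by both parts.

*Proof.* (i) The polynomials of degree at most one have $n/Q^2$ cosets in $V$. So some coset $U$ avoids the first $n/Q^2-1$ positions. For $s,b\in\mathbb F_Q$, consider
$$\frac1Q\sum_{x\in U:\ x(s)=b}\big(f(x+1)-f(x)\big).$$
For $s_i\ne s$, the value $x(s_i)$ runs once through $\mathbb F_Q$ in this sum, so constraint $i$ contributes zero. The expression therefore equals $1/m$ if $(s,b)$ is one of the pairs $(s_i,b_i)$, and it is at most zero otherwise. A single test with threshold and tolerance $1/(2m)$ decides which case holds.

With these tests, Lagrange's formula
$$p(s)=\sum_ib_i\prod_{j\ne i}\frac{s-s_j}{s_i-s_j}$$
can be evaluated by nested loops over $\mathbb F_Q$ with a constant number of registers. This takes $Q^{O(1)}$ states and steps.

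The program computes and remembers $p(1),\dots,p(m-k)$. It then reports from the list of the $Q^k$ polynomials with these values. The lists are disjoint, and $P=Q^{O(1)}$ regardless of $k$. For a large enough constant $k$, the number of states is $Q^{m-k+O(1)}\le n/(Q^2P)$.

All tests involve only $U$, so both conditions of Theorem 1 hold. The program succeeds with probability $Q^{-k}$. Hence $Q^{O(1)}$ runs suffice, with $\varepsilon=1/(2m)$ in Step 3. If $m\le k$, random starting nodes suffice.

(ii) Fix $f$, and let $\ell(x)=m(1-f(x))$ be the number of constraints that $x$ satisfies. Consider one run $x_0,x_1,\dots$ with inverse temperatures $\gamma_0\le\gamma_1\le\cdots$. Put $z_i=e^{\gamma_i/m}$ and $w_i=\min(z_i,i+1)$. We claim that
$$n\Pr(x_i=x)\le w_i^{\ell(x)}\quad\text{for all }i\text{ and }x. \tag{10}$$

This holds for $i=0$. The transition operator preserves inequalities between measures, so it suffices to apply one step to the measure $w_i^\ell$. By detailed balance, $z_i^\ell$ is invariant. Hence the result is at most $z_i^\ell\le z_{i+1}^\ell$.

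Since $w_i\le z_i$, detailed balance also shows that the net flow into $x$ from any neighbor $y$ with $\ell(y)\ge\ell(x)$ is nonpositive. The other neighbors contribute at most $w_i^{\ell(x)-1}$ in total, because the graph is regular. There are no such neighbors if $\ell(x)=0$. So the result is also at most $(w_i+1)^\ell\le(i+2)^\ell$. This proves (10).

Now fix $p$, choose distinct $s_1,\dots,s_m$ uniformly at random, and put $b_i=p(s_i)$. A polynomial $y\ne p$ agrees with $p$ at fewer than $m$ points. Thus, for $j\ge1$,
$$\Pr\big(\ell(y)\ge j\big)\le\binom mj\Big(\frac mQ\Big)^j\le Q^{-j/2}. \tag{11}$$

Let $\nu_j$ be the fraction of the neighbors $y\ne p$ of $p$ with $\ell(y)\ge j$. By (10), a given step starts at $p$, or proposes it from another node, with probability at most $t^{j-1}/n+\nu_j$. The success probability is therefore at most $t^j/n+t\nu_j$.

If $t\le Q^{\sqrt m/4}$, take $j=\lceil\sqrt m\rceil$. By (11), the average success probability is at most $Q^{-m/2}+Q^{-\sqrt m/4}\le1/2$.

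If the degree is at most $\sqrt Q/4$, then (11) gives $\nu_1=0$ with probability at least $3/4$. The average success probability is then at most $1/4+t/n\le1/2$. ∎

## 4 Conclusions and Future Work

We showed that, for objectives of low rank, a directed graph on the given nodes lets simulated annealing execute finite-state search programs from noisy observations. This gives polylogarithmic sample complexity without convexity, and worst-case nearest neighbor guarantees at hashing exponents without Steiner points. We also showed that annealing on regular undirected graphs can be far slower.

Our results concern the best graph, not the $k$-nearest-neighbor graphs used in practice. The polynomial overheads are large, and we have not bounded the time needed to construct the graphs. Reducing these costs is a natural next step. It also remains open whether Theorem 1 holds for the unperturbed Metropolis rule, whose corner at zero breaks the cancellation in (3).
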